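# On the Limits of Explicit Storage Management in Renewable Energy Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storage lets a renewable energy community move its production to the hours in which it earns the self-consumption incentive. For units of unlimited capacity and equal efficiency, Zanvettor, Casini and Vicino solved the scheduling problem explicitly and showed that one threshold on the incentive decides whether storage pays. This paper gives matching upper and lower bounds on how far these two conclusions extend. Over $T$ periods, their optimal saving is a formula of size $O(T)$, where a formula may use linear combinations, minima, maxima and case distinctions, but may not reuse intermediate results. For $T$ equally efficient units of finite capacity and any fixed incentive above the threshold, the shortest exact formula has size $2^{\Theta(T)}$. The worst-case size becomes $(T/r)^{\Theta(r)}$ if generation follows $r$ given patterns, $3\le r\le T/2$, the day has one surplus window, and storing the same energy twice does not pay. With finite capacities and a fixed number $d\ge2$ of efficiencies, the worst-case number of thresholds is $\Theta(T^{d-1})$ in any bounded incentive range that extends beyond the level at which storing twice pays. All bounds are unconditional.

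## I. Introduction

Renewable energy communities (RECs) are among the instruments chosen by the European Union to promote the local use of green electricity. Under the Italian scheme, a community is rewarded in each period for the smaller of its total injection and its total withdrawal. The batteries of its members should therefore be scheduled jointly.

In [1], this problem is solved for storage units with a common efficiency and no capacity or power limits, each charged from its owner's generation. The optimal schedule is explicit, and it depends on the incentive only through a comparison with one threshold $\alpha$. Commands for the individual units are derived in [2], while explicit solutions and their robustness are studied in [3]. A richer community model is handled numerically in [4]. Outside the REC setting, the value of charging one store from another is analyzed in [5], and exact storage value functions are computed recursively in [6]. To our knowledge, no lower bound has been given on the size of an explicit solution to the REC problem, and the growth of its number of thresholds has not been determined.

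Our tools come from parametric optimization. Minimum cuts and minimum-cost flows in general networks can have exponentially many breakpoints [7], [8]. The idea of turning breakpoints into computational lower bounds is due to Mulmuley [9], and the splitting of formulas to Brent [10]. We also use the simplified form of Zadeh's network given in [11], and the standard enumeration of cells for low-rank objectives [12].

### Contribution

We give the units of [1] finite capacities and identify two quantities that govern the complexity of the optimum.

The first is the number $r$ of generation patterns, such as the output curves of differently oriented panels. Consider $T$ equally efficient units, an incentive above $\alpha$, and $3\le r\le T/2$. Exact formulas may then need size $(T/r)^{\Omega(r)}$. A new explicit solution matches this bound on days with one surplus window, provided that storing energy twice does not pay. For unrestricted profiles the size is $2^{\Theta(T)}$. An exponential lower bound also holds in the unlimited-capacity model of [1] itself, once the prosumers' load balancing is optimized together with the community schedule.

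The second is the number $d$ of distinct efficiencies. For fixed $d\ge2$ and a bounded incentive range in which storing twice can pay, the worst-case number of thresholds is $\Theta(T^{d-1})$. This order is attained with arbitrarily close efficiencies.

Exponential behavior as such is in the spirit of [7]–[9]. What is new is the tight dependence on $r$ and $d$, and its occurrence in a community where every unit may discharge in every period.

### Paper organization

Section II states the model and defines formulas and thresholds. Section III proves the bounds. Section IV works out two examples, and Section V concludes.

### Notation

We write $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$ and $a(Y)=\sum_{t\in Y}a(t)$. The periods form the set $\mathcal T=\{0,\dots,T-1\}$. Constants in asymptotic bounds may depend on the prices and on the reference efficiency.

## II. Problem Formulation

### A. Community model

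Let $P(t)=R(t)-L(t)$ be the community generation minus its load. Unit $u\in\{1,\dots,n\}$ has efficiency $\eta_u\in(0,1)$ and round-trip efficiency $\beta_u=\eta_u^2$. In period $t$ it may charge at most $a_u(t)\ge0$, the surplus of its owner.

We measure the content $z_u$ of a unit by the energy spent to charge it, so the state in [1] is $\eta_uz_u$. The unit absorbs $x_u(t)$ and delivers $\beta_uy_u(t)$, subject to
$$
\begin{gathered}
z_u(t+1)=z_u(t)+x_u(t)-y_u(t),\qquad z_u(0)=z_u(T)=0,\\
0\le x_u(t)\le a_u(t),\qquad 0\le y_u(t)\le z_u(t)\le C_u .
\end{gathered}\tag{1}
$$
The capacity $C_u$ is infinite in [1]. Any data $(P,a,C)$ are realized by $n$ producers with storage, one producer with a sufficiently large constant output, and one consumer.

Let $c>0$ be the selling price, $k$ the incentive, and $v=c+k$. With net discharge $N(t)=\sum_u(\beta_uy_u(t)-x_u(t))$, the community bill in period $t$ falls by
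$$
\varphi_t=cN(t)+k\big(\min\{0,P(t)+N(t)\}-\min\{0,P(t)\}\big).\tag{2}
$$
Thus charging from a community surplus costs $c$ per unit of energy, and discharging into a deficit earns $v$.

**Problem 1.** Find the optimal saving $V=\max\sum_t\varphi_t$ subject to (1).

For a round-trip efficiency $\beta$, define
$$\alpha_j=c(\beta^{-j}-1).$$
Storing the same energy $j$ times before it serves a load pays exactly when $k>\alpha_j$. The threshold of [1] is $\alpha=\alpha_1$.

### B. Explicit solutions and thresholds

A *formula* is a tree whose leaves are affine functions of the data $(P,a,C)$. Its gates are
$$
\gamma_1F_1+\gamma_2F_2,\qquad \min\{F_1,F_2\},\qquad\max\{F_1,F_2\},\qquad \text{if }F_0\ge0\text{ then }F_1\text{ else }F_2,
$$
with real constants $\gamma_1,\gamma_2$ of either sign. Its *size* is the number of leaves. A formula may depend arbitrarily on $T$, $n$, the prices and the efficiencies.

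For unlimited capacities, a common $\beta$ and $k>\alpha$, the max-flow min-cut theorem applied to Problem 3 of [1] gives
$$
V=(\beta v-c)\Big(\sum_t\frac{P(t)^-}{\beta}+\min_{0\le\tau\le T}\sum_{t<\tau}f_t\Big),\tag{3}
$$
where $f_t=\min\{P(t)^+,\sum_ua_u(t)\}-P(t)^-/\beta$. The minimum over $\tau$ equals $\min\{0,f_0+\min\{0,f_1+\cdots\}\}$, so (3) has size $O(T)$.

By (2), formulas for the optimal community charging and discharging signals yield a formula for $V$ of proportional total size. Lower bounds for $V$ therefore apply to explicit schedules too.

The data *follow the patterns* $g_1,\dots,g_r\in\mathbb R_+^T$ if every $a_u$ is a nonnegative combination of them. A formula for such data may depend on the patterns. The data are *single-peaked* if no period with $P<0$ lies between two periods with $P>0$.

For fixed data, $V$ is convex and piecewise linear in $k$. A *threshold* is a value $k>0$ at which its slope changes, that is, at which the optimal self-consumption jumps.

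## III. Limits of Explicit Storage Operation

We begin by attaching an internal price $\pi_t$ to each period. Let $\Pi_u(\pi)$ be the maximum of $\sum_t\pi_t(\beta_uy_u(t)-x_u(t))$ subject to (1), and set
$$
D(\pi,v)=\sum_t\big[(\pi_t-c)P(t)^++(v-\pi_t)P(t)^-\big]+\sum_u\Pi_u(\pi).
$$

**Proposition 1.** *One has $V=\min_{\pi\in[c,v]^T}D(\pi,v)$. Moreover, $D$ is affine on each cell into which the hyperplanes*
$$
\pi_t=\pi_{t'},\qquad \pi_t=\beta_u\pi_{t'}\qquad(t\ne t')\tag{4}
$$
*cut the polyhedron $\{(\pi,v):c\le\pi_t\le v\ \forall t\}$.*

*Proof.* Since $k\min\{0,P+N\}=\min_{\pi\in[c,v]}(\pi-c)(P+N)$,
$$\varphi_t=\min_{\pi_t\in[c,v]}\big[\pi_tN(t)+(\pi_t-c)P(t)^++(v-\pi_t)P(t)^-\big].$$
The minimax theorem gives the first claim.

The schedules of one unit are the circulations in a capacitated network. The arcs $z_u(t)$ and $z_u(t)-y_u(t)$ form a path, and the arcs $x_u(t)$ and $y_u(t)$ join this path to one outside node. Every edge direction of the circulation polytope is a simple cycle, which uses exactly two arcs at the outside node. The change of profit along an edge is therefore proportional to a difference of two numbers in $\{\pi_t,\beta_u\pi_t:t\in\mathcal T\}$. Its sign is constant inside a cell. Hence one vertex is optimal throughout the cell, and $\Pi_u$ is linear there. ∎

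**Remark 1.** A schedule splits, first in first out, into *parcels* of energy, each bought in some period $t$ and sold in a later period $t'$. A parcel earns $\beta_u\pi_{t'}-\pi_t$ per unit of energy. This is how $\Pi_u$ will be bounded below.

### A. Size of explicit solutions

In this subsection all units have round-trip efficiency $\beta$, and $k>\alpha$. Put $\delta=\min\{\beta v,c/\beta\}-c>0$.

Let $M$ be the maximum of $\sum_{u,t}x_u(t)$ subject to $0\le x_u\le a_u$, $x_u(\mathcal T)\le C_u$ and $\sum_ux_u(t)\le P(t)^+$. By the max-flow min-cut theorem,
$$
M=\min_{Y\subseteq\mathcal T}\Phi(Y),\qquad \Phi(Y)=\sum_{t\notin Y}P(t)^++\sum_u\min\{C_u,a_u(Y)\}.\tag{5}
$$
Let $Q$ be the sum of $P(t)^-$ over the periods that are followed by no period with $P>0$.

Three lemmas prepare the first theorem.

**Lemma 1.** *For single-peaked data,*
$$
V\le\delta M+(\beta v-c-\delta)\sum_uC_u.\tag{6}
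$$
*If also $k\le\alpha_2$, then*
$$
V=(\beta v-c)\min\{M,Q/\beta\}.\tag{7}
$$

*Proof.* If no period has $P>0$, the prices $\pi\equiv v$ give $V=0=M$. Otherwise, let the *window* run from the first to the last such period, and let $Y$ attain (5). Inside the window, use price $c$ on $Y$ and $c+\delta$ off $Y$. Outside it, use $v$. The first sum in $D$ is then $\delta\sum_{t\notin Y}P(t)^+$.

A parcel bought outside the window earns at most zero. So does one bought and sold inside it, because $\beta(c+\delta)\le c$. The remaining parcels are all in the unit when the window ends, so they total at most $C_u$. They earn $\beta v-c-\delta\ge0$, plus $\delta$ if bought in $Y$. Thus
$$\Pi_u\le(\beta v-c-\delta)C_u+\delta\min\{C_u,a_u(Y)\},$$
which proves (6).

If $k\le\alpha_2$, then $\delta=\beta v-c$, and (6) reads $V\le(\beta v-c)M$. Now use price $v$ before the window, $c$ inside it, and $c/\beta$ after it. No parcel makes a profit, so $V\le(v-c/\beta)Q$. The smaller of these two bounds is attained by charging $\min\{M,Q/\beta\}$ from the surplus and discharging it into the final deficits. ∎

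A function on a bounded interval has *at most $p$ pieces* if, after finitely many points are removed, it is affine on each of at most $p$ remaining intervals.

**Lemma 2.** *Along any segment of data, a formula of size $s$ has at most $(2s)^7$ pieces.*

*Proof.* Let $p_s$ be the largest number of pieces of a formula of size at most $s$. Since $p_1=1$, it suffices to show $p_s\le128\,p_{\lceil s/2\rceil}$.

Let $F$ have size $s\ge2$. Descending from the root, find a gate $G$ with more than $s/2$ leaves whose arguments each have at most $s/2$ leaves. Follow the path from $G$ back to the root.

If this path never enters a conditional through its test, set $F_0=F$. Otherwise, let $F_0$ be the test of the first conditional so entered. Then $F$ equals $F'$ or $F''$ according to the sign of $F_0$, where $F'$ and $F''$ result from replacing that conditional by one of its branches. Neither contains $G$.

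Write $F_0=\Psi(G)$. For fixed data, each gate between $G$ and $F_0$ acts on the value coming from $G$ either as an affine map or as the projection onto a closed interval. For a conditional, this interval is $\mathbb R$ or a point.

By induction along the path, $\Psi(y)$ is the projection of $\gamma y+A$ onto a closed interval. Here $\gamma y+A$ is obtained by bypassing all minimum, maximum and conditional gates on the path, so $\gamma$ is a constant and $A$ is a formula. Choose a constant $Z$ with $|G|\le Z$ on the segment. Then
$$F_0=\operatorname{median}\{\Psi(-Z),\ \gamma G+A,\ \Psi(Z)\}.$$

The arguments of $G$, together with $\Psi(\pm Z)$, $A$, $F'$ and $F''$, are at most eight formulas of size at most $\lceil s/2\rceil$. They are simultaneously affine on each of at most $8p_{\lceil s/2\rceil}$ intervals. On each interval, $G$ has at most two pieces. A median of three affine functions has at most four, and the sign of $F_0$ at most doubles the count. The total factor is $8\cdot2\cdot4\cdot2=128$. ∎

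**Lemma 3.** *Let $\ell,m\ge1$ and $T\ge2\ell m+3$. There is a segment of single-peaked data, with $2\ell m+1$ units and $2\ell+1$ patterns, along which only $P$ varies and $V$ has at least $(m+1)^\ell$ distinct slopes.*

*Proof.* The construction makes the minimizer of (5) spell out the digits of a parameter $\lambda$. Put $\Lambda=(m+1)^\ell$ and $h_i=(m+1)^{\ell-i}$. For $\lambda\in[0,\Lambda]$, set $\lambda_+=\lambda$ and $\lambda_-=\Lambda-\lambda$. Let $\varepsilon>0$ be sufficiently small in terms of $\ell$ and $m$.

*The data.* Among the periods $1,\dots,T-3$, choose disjoint blocks $(i,\sigma)$ of $m$ periods each, for $1\le i\le\ell$ and $\sigma\in\{+,-\}$. In the $j$-th period of block $(i,\sigma)$, set
$$P=m-j+\tfrac12+\varepsilon^i(\lambda_\sigma-jh_i).$$
This is positive and decreasing in $j$.

For $1\le j\le m$, unit $(i,\sigma,j)$ has capacity $j-\frac12$. Its generation is $1$ on block $(i,\sigma)$, is $\varepsilon^{i'}h_i$ on each block $(i',-\sigma)$ with $i'>i$, and is zero elsewhere. Let $S$ be the total capacity of these *block units*.

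One further unit, the *buffer*, has capacity $B=S/\beta$ and generates $B$ in periods $0$ and $T-2$ only. Set $P(0)=P(T-2)=B$ and $P(T-1)=-(S+B)$. Unused periods have $P=0$. The patterns are the indicators of the blocks and of $\{0,T-2\}$.

*Reduction to a cut.* We have $M=B+M_0$, where $M_0$ is the value of (5) for the blocks and the block units. We claim that (6) holds with equality. For $k\le\alpha_2$, this follows from (7).

For $k>\alpha_2$, fill the buffer in period $0$. Take a maximum flow for $M_0$ and increase its entries until all block units are full. This is possible because $a_u(\mathcal T)\ge m\ge C_u$. In each period, let the buffer deliver the added amount, which totals $S-M_0\le\beta B$. Refill the buffer in period $T-2$, and empty all units in period $T-1$. The saving is
$$\beta v(S+B)-c\big(B+M_0+(S-M_0)/\beta\big).$$
Since $\delta=c/\beta-c$, this is the right side of (6). In both cases, $V$ equals $\delta M_0$ plus a constant.

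*The cut function.* Let $Y$ contain $\kappa_i^\sigma$ periods of block $(i,\sigma)$. Unit $(i,\sigma,j)$ has $a_u(Y)=\kappa_i^\sigma+\zeta_i^\sigma$, where
$$\zeta_i^\sigma=h_i\sum_{i'>i}\varepsilon^{i'}\kappa_{i'}^{-\sigma}<\tfrac12 .$$
Dropping indices,
$$\sum_{j=1}^m\min\{j-\tfrac12,\ \kappa+\zeta\}=m\kappa-\tfrac12\kappa^2+(m-\kappa)\zeta .$$
For given counts, the best $Y$ takes the first periods of each block. Moreover, $\sum_{j\le\kappa}(m-j+\frac12)=m\kappa-\frac12\kappa^2$, and the total of $P$ over the blocks does not depend on $\lambda$. Hence
$$
M_0=\text{const}+\min_{\kappa}\ \sum_{i=1}^\ell\varepsilon^i\sum_{\sigma}\sum_{j=1}^{\kappa_i^\sigma}\Big[jh_i+\sum_{i'<i}h_{i'}(m-\kappa_{i'}^{-\sigma})-\lambda_\sigma\Big].\tag{8}
$$

*The minimizer.* Let $\lambda$ be at distance at least $1/4$ from the integers. Write $\lfloor\lambda_\sigma\rfloor=\sum_ib_i^\sigma h_i$ with digits $b_i^\sigma\in\{0,\dots,m\}$. The two floors sum to $\Lambda-1$, so $b_i^{-\sigma}=m-b_i^\sigma$.

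Suppose that $\kappa$ agrees with $b$ at all levels $i'<i$. Then the bracket in (8) at level $i$ is at most $-1/4$ for $j\le b_i^\sigma$, and at least $1/4$ for $j>b_i^\sigma$. A first deviation from $b$ at level $i$ therefore costs at least $\varepsilon^i/4$, while later levels recover only $O(\varepsilon^{i+1})$. So $\kappa=b$ is the minimizer.

The slope of $M_0$ is thus $\sum_i\varepsilon^i(m-2b_i)$, where $b_i$ are the digits of $\lfloor\lambda\rfloor$. For small $\varepsilon$, these $\Lambda$ slopes are distinct. ∎

**Theorem 1.** *Let the units have finite capacities and a common efficiency, and fix $k>\alpha$.*

*(a) If $3\le r\le T/2$ and $n\ge T$, there are $r$ patterns such that every formula giving $V$ on the single-peaked data that follow them has size at least $\frac12(T/r)^{r/28}$.*

*(b) If $k\le\alpha_2$ and $1\le r\le T$, then for any $r$ patterns, a formula of size $O\big(nT^2(6T/r)^r\big)$ gives $V$ on all single-peaked data that follow them.*

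*(c) If $n\ge T\ge5$, the shortest formula giving $V$ on all data has size between $\frac12\,2^{\lfloor(T-3)/2\rfloor/7}$ and $n\,2^{O(T)}$.*

*Proof.* (a) Take $\ell=\lfloor(r-1)/2\rfloor\ge r/4$ and $m=\lfloor(T-3)/(2\ell)\rfloor\ge1$. Then
$$m+1\ge\frac{T-2}{r-1}\ge\frac Tr .$$
Apply Lemmas 2 and 3, giving any remaining units and patterns zero data.

(b) The quantity $Q$ has a formula of size $O(T^2)$. By (7), it remains to express $M$. We may assume that the patterns are linearly independent, since only their span is used and the claimed bound increases with $r$. Write $g(t)=(g_1(t),\dots,g_r(t))$, and let a vector $p\in\mathbb R^T$ take the place of $P^+$ in (5).

Let $Y^*$ minimize $\Phi$, and let $\mathcal A=\{u:a_u(Y^*)<C_u\}$. Choose $W\in\mathbb R^r$ with $\sum_{u\in\mathcal A}a_u(t)=\langle W,g(t)\rangle$ for all $t$. Then
$$\Phi(Y)\le\sum_{u\notin\mathcal A}C_u+\sum_{t\notin Y}p_t+\sum_{t\in Y}\langle W,g(t)\rangle ,$$
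with equality at $Y^*$. Hence $\{t:\langle W,g(t)\rangle<p_t\}$ minimizes $\Phi$, with ties resolved in any way.

Call $I\subseteq\mathcal T$ a *basis* if $(g(t))_{t\in I}$ is a basis of $\mathbb R^r$. Let $W_I(p)$ solve $\langle W,g(t)\rangle=p_t$ for $t\in I$. For $t\notin I$, define the nonzero linear form
$$\Delta_{I,t}(p)=p_t-\langle W_I(p),g(t)\rangle .$$
Call $p$ *generic* if none of these forms vanishes at $p$.

For generic $p$, move $W$ slightly into an open cell of the arrangement $\langle W,g(t)\rangle=p_t$. This only resolves ties. The normals span $\mathbb R^r$, so the cell has a vertex $W_I(p)$. Therefore one of the sets
$$
Y_{I,J}=J\cup\{t\notin I:\Delta_{I,t}(p)>0\},\qquad I\text{ a basis},\ J\subseteq I,\tag{9}
$$
is a minimizer.

For arbitrary $p$, fix a generic $p^0$ once and for all, and let $\xi\downarrow0$ in $p+\xi p^0$. By continuity of $\Phi$ in $p$, the list (9) still contains a minimizer if each tie $\Delta_{I,t}(p)=0$ is resolved by the constant sign of $\Delta_{I,t}(p^0)$.

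Membership of $t$ in $Y_{I,J}$ is thus decided by one test of size $O(r)$. So $\Phi(Y_{I,J})$ has a formula of size $O(nTr)$. Take the minimum over the at most $2^r\binom Tr\le(6T/r)^r$ sets.

(c) The lower bound follows from Lemmas 2 and 3 with $m=1$.

For the upper bound, fix $v$. By Proposition 1, $D$ is minimized at a vertex of the subdivision of $[c,v]^T$ by (4). At a vertex, each $\pi_t$ is linked to $c$ or $v$ by a chain of tight equations, since otherwise all prices linked to it could be rescaled together. Thus $\pi_t$ lies in the finite set $\{c\beta^{-j},v\beta^j:j\ge0\}\cap[c,v]$. This leaves $2^{O(T)}$ price vectors, independent of the data.

For each of them, $\Pi_u$ is the value of a linear program with $O(T)$ variables and constraints, whose right side is linear in $(a_u,C_u)$. It is therefore the minimum of $2^{O(T)}$ linear functions, one for each basic feasible dual solution. ∎

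For $r\le T/2$ one has $(T/r)^r\ge T$. So for $n=T$ and $\alpha<k\le\alpha_2$, parts (a) and (b) give the worst-case size $(T/r)^{\Theta(r)}$. Under the hypotheses of (b), a bounded number of patterns keeps the explicit solution polynomial.

Capacity limits are not the only obstruction. In [1], each prosumer covers its own load from storage before the community problem is solved. The next result shows that this separation is needed for a short formula.

**Corollary 1.** *Let $n\ge T\ge5$ units have unlimited capacity and a common efficiency, and let $k>\alpha$. The lower bound of Theorem 1(c) holds for:*

*(i) the optimal saving under discharge limits $y_u(t)\le C_u$;*

*(ii) the least community cost in the model of [1], as a function of the members' profiles, when the manager also chooses the periods in which each prosumer stores the energy for its own load.*

*Proof.* Use the data of Lemma 3 with $m=1$.

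(i) The schedules used there respect the discharge limits. Only one period follows the window, so the parcels held at its end still total at most $C_u$. Hence (6) holds, and $V$ is unchanged.

(ii) Give the owner of each block unit the load $\beta C_u$ in the last period, and remove all other load from that period. Balancing now amounts to choosing $0\le x_u\le a_u$ with $x_u(\mathcal T)=C_u$. Over the blocks, this creates the community deficit
$$X=\sum_t\Big(\sum_ux_u(t)-P(t)\Big)^+\le S .$$
The part of $x$ that fits under $P$ is a flow for $M_0$, and a maximum flow extends to a balancing. So the least value of $X$ is $S-M_0$.

After balancing, the cost is $kX$ plus an affine function of $\lambda$. By (3), the community schedule then saves $(k-\alpha)X$, because the buffer can cover the whole deficit. The least cost is therefore $\alpha(S-M_0)$ plus an affine function, and Lemma 2 applies. ∎

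**Remark 2.** The lower bounds of Theorem 1 also hold for formulas built from minima, maxima and arbitrary everywhere differentiable binary operations, such as products. Indeed, $V$ is positively homogeneous, so it equals its directional derivative at zero data. Taking this derivative turns each differentiable gate into a linear one, and each minimum or maximum into itself or one of its arguments.

The ban on reusing intermediate results, however, is essential. Problem 1 is a linear program, and maximum flows have piecewise linear circuits of polynomial size [13].

### B. Number of incentive thresholds

We now let the efficiencies differ. The following proposition locates all possible thresholds.

**Proposition 2.** *Let $\beta_{(1)},\dots,\beta_{(d)}$ be the distinct round-trip efficiencies. Every threshold satisfies*
$$
c+k=c\prod_{j=1}^d\beta_{(j)}^{-m_j}\qquad\text{for some } m\in\mathbb Z^d\text{ with }\sum_j|m_j|\le T-1.\tag{10}
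$$
*If all capacities are unlimited, every threshold satisfies $c+k=c/\beta_{(j)}$ for some $j$.*

*Proof.* Let $v_0$ correspond to a threshold, and choose $\rho$ strictly between the two one-sided slopes of $V$ there. Every minimizer of $D(\pi,v)-\rho v$ has $v=v_0$. The cells in Proposition 1 contain no lines, so some minimizer is a vertex of a cell.

Form a graph on the symbols $c,v,\pi_0,\dots,\pi_{T-1}$ whose edges are the equations tight at this vertex. If $v$ were not connected to $c$, its component could be rescaled without violating any of them, which is impossible at a vertex. A simple path from $c$ to $v$ uses at most $T-1$ equations of type (4). This gives (10).

With unlimited capacities, $\Pi_u=\sum_{t<T-1}a_u(t)(\beta_u\max_{t'>t}\pi_{t'}-\pi_t)^+$. Introduce variables $v\ge\nu_0\ge\dots\ge\nu_T=c$, require $\pi_t\le\nu_t$, and replace the inner maximum by $\nu_{t+1}$. The minimum of $D$ is unchanged.

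Now minimize over $\pi_t$. If $P(t)\le0$, the choice $\pi_t=\nu_t$ gives $(v-\nu_t)P(t)^-$. If $P(t)>0$, duality gives
$$\max\Big\{\sum_u(\beta_u\nu_{t+1}-c)x_u:\ 0\le x_u\le a_u(t),\ \sum_ux_u\le P(t)\Big\}.$$
The greedy order for this program does not depend on $\nu_{t+1}$, so its value has kinks only at the points $c/\beta_u$. The vertex argument, applied to $(\nu,v)$, shows that $v_0$ is one of these points. ∎

Hence unequal efficiencies alone give at most $d$ thresholds, and finite capacities alone give only thresholds among the $\alpha_j$. The next lemma shows that the two together can simulate any minimum-cost flow problem with nonnegative costs.

Consider a network with $E$ arcs, capacities $U_e>0$ and costs $\gamma_e\ge0$. No arc enters its source $o$ or leaves its sink $o'$. For $\mu\ge0$, let
$$F(\mu)=\max_f\Big\{\mu|f|-\sum_e\gamma_ef_e\Big\},$$
where $f$ ranges over the feasible flows and $|f|$ is the flow value.

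**Lemma 4.** *Fix $\beta\in(0,1)$ and $T\ge5E+1$. For small $\varepsilon>0$ there is a community with round-trip efficiencies $\beta$ and $\beta_e=\beta(1-\varepsilon\gamma_e)$ that has the following property. For every fixed $\mu\ge0$, at $v=c\beta^{-2}(1+\varepsilon\mu)$,*
$$V=A_\varepsilon(\mu)+c\varepsilon F(\mu)+O(\varepsilon^2)\qquad(\varepsilon\to0),$$
*where $A_\varepsilon$ is affine in $\mu$.*

*Proof.* Each arc $e$ has a *tail unit* of round-trip efficiency $\beta$ and a *head unit* of round-trip efficiency $\beta_e$. Both have capacity $U_e$.

Each node $i\ne o$ has a *node unit* of round-trip efficiency $\beta$. Its capacity is $\beta\sum_{e\text{ out of }i}U_e$, except that the sink unit has capacity $\beta\sum_{e\text{ into }o'}U_e$.

Each arc $e=(i,j)$ occupies five consecutive periods, as in the table. A listed unit has $a_u(t)=C_u$, and all other generation available to units is zero. The price column is used later.

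| Step | $P$ | Units able to charge | Price |
|---|---|---|---|
| 1 | $U_e$ | tail and head units | $\max\{\beta\theta_i,\beta_e\theta_j\}$ |
| 2 | $0$ | node unit $i$, if $i\ne o$ | $\theta_i$ |
| 3 | $U_e$ | tail unit | $c$ |
| 4 | $0$ | node unit $j$ | $\theta_j$ |
| 5 | $U_e$ | head unit | $c$ |

The last period has $P=-\sum_uC_u$, and unused periods have $P=0$. Let $U'$ be the total capacity of the arcs that do not leave $o$, and define
$$A_\varepsilon=\sum_{u\text{ tail or head}}(\beta_uv-c)C_u+(\beta^2v-c)U' .$$

*Lower bound.* Let $f$ attain $F(\mu)$. In step 1, the head unit charges $f_e$. If $i\ne o$, the tail unit also charges $U_e-f_e$, and it empties in step 2 while node unit $i$ charges the delivered amount. In step 4, the head unit empties in the same way into node unit $j$. The tail and head units are filled in steps 3 and 5, and all units empty in the last period.

An inner node unit receives
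$$\beta\sum_{\rm out}(U_e-f_e)+\sum_{\rm in}\beta_ef_e,$$
which fits by flow conservation. The energy sent to the sink unit fits as well. The saving is
$$A_\varepsilon+(\beta^2v-c)|f|-\varepsilon\beta^2v\sum_e\gamma_ef_e=A_\varepsilon+c\varepsilon F(\mu)+O(\varepsilon^2).$$

*Upper bound.* Flow duality gives potentials with $p_o=0$, $p_{o'}=\mu$ and
$$F(\mu)=\sum_{e=(i,j)}U_e(p_j-p_i-\gamma_e)^+ .$$
Truncating them to $[0,\mu]$ increases no term, so assume $0\le p_i\le\mu$. Set $\theta_i=(c/\beta)(1+\varepsilon p_i)$. Use the prices in the table, price $v$ in the last period, and price $c$ in unused periods. All prices before the last period lie in $[c,\beta v]$.

Consider a tail or head unit. A parcel sold no later than its refill step (3 or 5, respectively) was bought in step 1. By the choice of the price in step 1, it earns at most zero. All other parcels are in the unit just after the refill step. Hence $\Pi_u\le(\beta_uv-c)C_u$.

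Node unit $i$ buys only at price $\theta_i\ge c/\beta$. A sale before the last period yields at most $\beta^2v=c(1+\varepsilon\mu)$, which is at most $c/\beta$ for small $\varepsilon$. Its profit is therefore at most $\beta v-\theta_i$ times its capacity. This bound is $c\varepsilon(\mu-p_i)\sum_{\rm out}U_e$ for an inner node, and zero for the sink.

Only step 1 contributes to the first sum in $D$. For arc $e$ it contributes
$$U_e\big[\beta\theta_i-c+(\beta_e\theta_j-\beta\theta_i)^+\big]\le c\varepsilon U_e\big[p_i+(p_j-p_i-\gamma_e)^+\big].$$
On adding these bounds, the terms $c\varepsilon U_ep_i$ cancel. Since $\beta^2v-c=c\varepsilon\mu$, we obtain $V\le A_\varepsilon+c\varepsilon F(\mu)$. ∎

**Theorem 2.** *Fix $\beta\in(0,1)$ and $\bar k>\alpha_2$, and put $H=\lceil\ln(1+\bar k/c)/\ln(1/\beta)\rceil$. Consider communities with $T$ periods, finite capacities and at most $d$ distinct round-trip efficiencies, none above $\beta$. Let $K(T,d)$ be their largest number of thresholds in $(0,\bar k]$. For $d\ge2$ and $T\ge50(d-1)$,*
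$$
\Big(\frac{T}{50(d-1)}\Big)^{d-1}\le K(T,d)\le H\Big(\frac{6T}{d-1}\Big)^{d-1}.
$$
*The lower bound is achieved with at most $T$ units, with all round-trip efficiencies arbitrarily close to $\beta$, and with the counted thresholds arbitrarily close to $\alpha_2$.*

*Proof.* Put $q=d-1$. In (10), the number of choices of $(m_1,\dots,m_q)$ is at most
$$2^q\binom{T+q}{q}\le\Big(\frac{2e(T+q)}q\Big)^q\le\Big(\frac{6T}q\Big)^q .$$
For each choice, the condition $0<k\le\bar k$ leaves at most $H$ values of $m_d$. This proves the upper bound.

For the lower bound we use the counting network of [8], [11], with rescaled costs. The network $\mathcal N_0$ is one arc $(o_0,o_0')$ of capacity and cost $1$. To form $\mathcal N_i$, add a new source $o_i$, a new sink $o_i'$, and four arcs of capacity $2^{i-1}$:

- $(o_i,o_{i-1})$ and $(o'_{i-1},o'_i)$, of cost $0$;
- $(o_i,o'_{i-1})$ and $(o_{i-1},o'_i)$, of cost $2^i$.

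Let $\psi_i(w)$ be the least cost of a flow of value $w\in[0,2^i]$. We claim that its slopes on successive unit intervals are $1,3,\dots,2^{i+1}-1$. This holds for $i=0$.

For $i\ge1$, a flow of value $w$ can send $h$ through $\mathcal N_{i-1}$ exactly when $0\le h\le\min\{w,2^i-w\}$. Its least cost is then $\psi_{i-1}(h)+2^i(w-h)$, which decreases in $h$ by induction. Thus $\psi_i(w)=\psi_{i-1}(w)$ for $w\le2^{i-1}$, and
$$\psi_i(w)=\psi_{i-1}(2^i-w)+2^i(2w-2^i)\qquad\text{for }w\ge2^{i-1}.$$
This proves the claim. For $\mathcal N_i$ we therefore have $F(\mu)=\sum_{l=1}^{2^i}(\mu-2l+1)^+$.

Next we reduce the number of distinct costs. Let $b=\lfloor\log_2(T/(25q))\rfloor\ge1$, and take $\mathcal N_{qb}$. Write each level $i\ge1$ as $i=b(j-1)+l$, with $1\le j\le q$ and $1\le l\le b$. Replace each arc of cost $2^i$ by a path of $2^l$ arcs with the same capacity and with cost $2^{b(j-1)}$.

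This leaves $F$ unchanged, and only $q$ nonzero costs remain. The number of arcs is
$$E=1+q\,(2b+4\cdot2^b-4)\le5q2^b-3,$$
so $5E+1\le T$. Lemma 4 yields a community with $d$ efficiencies and at most $3E\le T$ units.

At each of the $2^{qb}$ kinks $\mu$ of $F$,
$$F(\mu-\tfrac12)+F(\mu+\tfrac12)-2F(\mu)=\tfrac12 .$$
For small $\varepsilon$, Lemma 4 shows that $V$ is not affine on any of the disjoint intervals $[\mu-\frac12,\mu+\frac12]$. Each therefore contains a threshold. The corresponding incentives $k=\alpha_2+c\varepsilon\mu/\beta^2$ tend to $\alpha_2$ as $\varepsilon\to0$. Finally, $2^{qb}\ge(T/(50q))^q$. ∎

## IV. Numerical Results

Both examples are evaluated by hand with the parameters of [1]: $\eta=0.9$, $c=0.18$ €/kWh and $k=0.12$ €/kWh. These give $\alpha\approx0.042$ €/kWh and $\alpha_2\approx0.094$ €/kWh. In particular, Theorem 2 applies with $\bar k=0.12$ €/kWh and $H=3$.

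### A. Small community

Take two units with $C_1=C_2=1$ kWh and, in kWh,
$$P=(1,0,1,-2),\qquad a_1=(1,0,1,0),\qquad a_2=(0,1,0,0).$$
Unit 1 can fill in period 0, empty in period 1 while unit 2 charges, and refill in period 2. Making this transfer only when it pays gives, for $k>\alpha$,
$$V=(\beta v-c)+(\beta^2v-c)^+ .$$
The prices $(\max\{c,\beta^2v\},\beta v,c,v)$ certify optimality.

Thus $\alpha_2$ is a second threshold. At $k=0.12$ €/kWh, the transfer raises the saving from 0.063 € to about 0.080 €. Formula (3) would predict 0.126 €, although its schedule never stores more than the pooled capacity.

### B. Large community

For a day of $T=96$ quarter-hours, Lemma 3 with $m=1$ and $\ell=46$ gives a community of 93 equally efficient units. As the consumer's load moves along one segment, the optimal saving takes at least $2^{46}\approx7\cdot10^{13}$ distinct slopes. A table of affine laws, of the kind used in explicit predictive control [14], would need that many entries to represent $V$ exactly.

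The bound on formula size is much weaker at this horizon, because of the exponent in Lemma 2. Moreover, the pieces differ by very small amounts, so the example does not exclude good approximations.

## V. Conclusions

Both conclusions of [1] depend on its simplifying assumptions, and the cost of removing them has been quantified. With finite capacities, exact formulas have exponential size in the worst case. On single-peaked days with a common efficiency and $\alpha<k\le\alpha_2$, the worst-case size is governed by the number of generation patterns, and a bounded number of patterns admits a polynomial explicit solution. With finite capacities and a fixed number $d\ge2$ of efficiencies, a bounded incentive range extending beyond $\alpha_2$ can contain $\Theta(T^{d-1})$ thresholds.

Three questions remain open. The first is whether Theorem 1(b) extends to $k>\alpha_2$ or to several surplus windows. The second is the true growth for a fixed number of units, since our lower bounds use a number that grows with $T$. The third is how short a formula can be when a small relative error is accepted.

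## References

[1] G. G. Zanvettor, M. Casini, and A. Vicino, "On optimal management of energy storage systems in renewable energy communities," arXiv:2403.13707, 2024.

[2] G. G. Zanvettor, M. Casini, and A. Vicino, "Optimal operation of energy storage facilities in incentive-based energy communities," *Energies*, vol. 17, 2589, 2024.

[3] G. G. Zanvettor, M. Casini, and A. Vicino, "Explicit solution to optimal management of storage systems in renewable energy communities," *Journal of Energy Storage*, vol. 148, 119962, 2026.

[4] G. Bianchini, M. Casini, and M. Gholami, "Optimal operation of renewable energy communities under demand response programs," *Energy*, vol. 326, 136076, 2025.

[5] S. Zachary, S. Tindemans, M. Evans, J. Cruise, and D. Angeli, "Scheduling of energy storage," arXiv:2006.16979, 2020.

[6] R. Girard, "Exact value functions and sensitivities for energy storage by fast Legendre transforms," arXiv:2610.31213, 2026.

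[7] P. J. Carstensen, "Complexity of some parametric integer and network programming problems," *Mathematical Programming*, vol. 26, pp. 64–75, 1983.

[8] N. Zadeh, "A bad network problem for the simplex method and other minimum cost flow algorithms," *Mathematical Programming*, vol. 5, pp. 255–266, 1973.

[9] K. Mulmuley, "Lower bounds in a parallel model without bit operations," *SIAM Journal on Computing*, vol. 28, pp. 1460–1509, 1999.

[10] R. P. Brent, "The parallel evaluation of general arithmetic expressions," *Journal of the ACM*, vol. 21, pp. 201–206, 1974.

[11] Y. Disser and M. Skutella, "The simplex algorithm is NP-mighty," arXiv:1311.5935, 2013.

[12] S. Onn and U. G. Rothblum, "Convex combinatorial optimization," *Discrete & Computational Geometry*, vol. 32, pp. 549–566, 2004.

[13] C. Hertrich and L. Sering, "ReLU neural networks of polynomial size for exact maximum flow computation," arXiv:2102.06635, 2021.

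[14] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, vol. 38, pp. 3–20, 2002.
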